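# A Sharp Threshold in the Euclidean Preference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any strict preferences of $I$ individuals can be represented by Euclidean distances in $I$ dimensions. Bogomolnaia and Laslier (2007) determined the dimension needed for $I$ individuals and $A$ alternatives except for one question: how large must $A$ be before all $I$ dimensions are required? Their bounds were $I+2$ and $2^I$. We show that the answer is $(\tfrac12+o(1))I^2$, and that the transition is abrupt. With at most $\binom I2+1$ alternatives, *every* profile can be represented in $I-1$ dimensions. Once $A$ exceeds $I^2/2$ by a constant times $I^{3/2}\sqrt{\log I}$, *almost no* profile can. The main tool is a bound on the proportion of profiles whose utilities can satisfy an overdetermined polynomial system. It also shows that, for all large $I$ and $A$, almost every profile needs $n-O(n^{2/3}\log^{1/3}n)$ dimensions, where $n=\min\{I,A\}$. When $A\gg I\log I$, it determines the dimension of almost every profile exactly, outside the transition window.

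## 1 Introduction

Spatial voting models and embedding-based recommender systems both store preferences as geometry. In the Euclidean model, individuals and alternatives are points of $\mathbb R^d$, and each individual ranks the alternatives from nearest to farthest. Whoever builds such a model must choose $d$, and that choice decides which collections of rankings the model can express.

Bogomolnaia and Laslier (2007) showed that the least dimension accommodating all profiles of $I$ individuals over $A$ alternatives is either $\min\{I-1,A-1\}$ or $\min\{I,A-1\}$. These differ whenever $A>I$. Which one is correct depends on a single number: the least $A$, denoted $A^*(I)$, for which some profile needs all $I$ dimensions. For $I\ge2$ they proved
$$I+2\le A^*(I)\le 2^I .$$
Bulteau and Chen (2022) set out to close this gap and showed by computer that $A^*(3)=8$. The exponential bound is therefore exact for two and for three individuals.

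Thorburn, Polukarov and Ventre (2023) asked whether such worst-case results reflect a few contrived profiles or the bulk of them. Their lower bound on the proportion of non-Euclidean profiles becomes negligible once $(d+2)!$ is much larger than $IA$, far below the dimensions above.

We study the worst case and the typical case together, through three questions.

1. Up to how many alternatives is every profile $(I-1)$-Euclidean?
2. How common are $(I-1)$-Euclidean profiles beyond that point?
3. For arbitrary $I$ and $A$, how many dimensions does a typical profile need?

**Contributions.** Our main result is
$$\binom I2+2\ \le\ A^*(I)\ \le\ \frac{I^2}{2}+O\!\left(I^{3/2}\sqrt{\log I}\right),$$
which settles the problem of Bogomolnaia and Laslier asymptotically. The upper bound is witnessed by all but an exponentially small proportion of profiles. So, to first order, the point at which one profile needs $I$ dimensions is also the point at which nearly all do.

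For large $I$, the dimension of a uniformly random profile is, with high probability, as follows.

| Number of alternatives | Dimension |
|---|---|
| $A\ge I^2/2+20I^{3/2}\sqrt{\ln I}$ | exactly $I$ |
| $1200\,I\ln I\le A\le\binom I2+1$ | exactly $I-1$ |
| $A\ge 2I$ | $I-O(\log I)$ |
| any large $A$, with $n=\min\{I,A\}$ | $n-O(n^{2/3}\log^{1/3}n)$ |

The lower bounds on dimension also hold for rankings by cosine similarity and, apart from the first row, by inner product.

**Related Work.** Lower bounds for ordinal embeddings usually come from counting sign patterns of polynomials (Warren 1968). Bilu and Linial (2005) and Chatziafratis and Indyk (2023) obtained bounds linear in the number of points in this way. Such counts lose a constant factor per coordinate. In dimension $I-1$ they allow roughly $(CA)^{(I-1)A}$ profiles out of about $(A/e)^{IA}$, which says nothing until $A$ is exponential in $I$. Nor can one rely on a fixed list of obstructions, since Euclidean profiles have no finite characterization by forbidden sub-profiles (Peters 2017).

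Maldonado, Raggi and Roldán-Pensado (2023) showed that $I+1$ alternatives can force dimension $I$ if one prescribes a single order on all $IA$ distances. That includes comparisons between different individuals, which a profile does not specify.

Our problem is related to ellipsoid fitting. Independent Gaussian points in $\mathbb R^I$ lie on a centered ellipsoid up to a threshold of $I^2/4$ points (Misiakiewicz and Wen 2026; de la Cerda et al. 2026; Koehler and Sohn 2026). This gives cosine representations in $\mathbb R^I$ for most profiles below that size. It gives neither a result for all profiles nor an obstruction, because a profile prescribes only the order of each coordinate.

Our counting argument has a linear precedent. Kabluchko, Vysotsky and Zaporozhets (2017) count the orderings realized by a generic linear subspace using Stirling numbers. The idea of classifying orderings by the face containing the nearest point to a generic vector appears in Miles (1959) and Drton and Klivans (2010), and for general hyperplane arrangements in Lofano and Paolini (2021) and Kabluchko (2020). We combine it with a count of critical points, in the tradition of Milnor (1964), to handle nonlinear sets.

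**Outline.** Section 2 gives definitions and three standard tools. Section 3 takes the questions in order. Section 4 discusses consequences and what remains open.

## 2 Preliminaries

A *profile* $\Pi$ assigns to each of $I$ individuals a strict order $>_i$ on $A$ alternatives. Probabilities refer to the uniform distribution on all $(A!)^I$ profiles, known as the impartial culture. We write $H_A=1+\frac12+\dots+\frac1A$, and note that $H_A/A$ decreases with $A$.

**Definition 1 (Euclidean dimension).** A profile is *$d$-Euclidean* if there are points $x^a,w^i\in\mathbb R^d$ such that $a>_ib$ exactly when $\|x^a-w^i\|<\|x^b-w^i\|$. The least such $d$ is $\dim\Pi$.

The *chamber* of $\Pi$ is the open set of utility matrices that induce it:
$$C_\Pi=\{U\in\mathbb R^{I\times A}: U_{ia}>U_{ib}\text{ whenever }a>_ib\}.$$

**Definition 2 (linear and cosine preferences).** A profile is *$r$-linear* if there are $x^a,w^i\in\mathbb R^r$ such that the matrix $(\langle w^i,x^a\rangle)$ lies in $C_\Pi$. It is *$r$-cosine* if the $x^a$ can be taken to be unit vectors.

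Rankings are defined by finitely many strict inequalities, so small perturbations of the points preserve them. Deleting alternatives also preserves representability.

**Lemma 1.** *A $d$-Euclidean profile is $(d+1)$-cosine, and hence $(d+1)$-linear.*

*Proof.* For small $\varepsilon>0$, send each point $x$ of the representation to the unit vector $\phi(x)=(\varepsilon x,\sqrt{1-\varepsilon^2\|x\|^2})$. Then
$$2-2\langle\phi(w),\phi(x)\rangle=\|\phi(x)-\phi(w)\|^2=\varepsilon^2\|x-w\|^2+O(\varepsilon^4).$$
For small enough $\varepsilon$, every comparison is preserved. ∎

We use three standard theorems.

* **Transversality** (Guillemin and Pollack 1974, Ch. 2). Let $\Psi(x,t)$ be a smooth map into $\mathbb R^k$, where $x$ and $t$ range over open subsets of Euclidean spaces. If its derivative in $t$ is everywhere surjective, then for almost every $t$ the derivative of $\Psi(\cdot,t)$ is surjective at each of its zeros.

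* **Karush–Kuhn–Tucker conditions** (Nocedal and Wright 2006, Thm. 12.1). Suppose a point minimizes $f$ subject to $g_k=0$ and $h_l\ge0$, all smooth. Suppose the gradients of the $g_k$ and of the active (vanishing) $h_l$ are linearly independent there. Then $\nabla f=\sum\mu_k\nabla g_k+\sum_{\text{active}}\nu_l\nabla h_l$ with all $\nu_l\ge0$.

* **Multihomogeneous Bézout bound** (Morgan and Sommese 1987). Consider $n_1+n_2+n_3$ polynomial equations in three groups of $n_1,n_2,n_3$ variables, where equation $l$ has degree at most $d_{lk}$ in group $k$. The number of isolated complex solutions is at most the coefficient of $\alpha^{n_1}\beta^{n_2}\gamma^{n_3}$ in $\prod_l(d_{l1}\alpha+d_{l2}\beta+d_{l3}\gamma)$.

## 3 Three Questions

### 3.1 When is every profile $(I-1)$-Euclidean?

We start from the known worst-case result.

**Theorem 1 (Bogomolnaia and Laslier 2007).** *The maximum of $\dim\Pi$ over profiles with $I$ individuals and $A$ alternatives is $\min\{I-1,A-1\}$ or $\min\{I,A-1\}$.*

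One extra dimension is enough to accommodate one extra individual: the new coordinate encodes that individual's ranking. The next lemma shows that the same dimension can also accommodate many extra alternatives. We place them on a second, parallel hyperplane, and move the old individuals off the first one to compensate.

**Lemma 2 (extension).** *Let $d\ge1$. Let $\Pi$ have $d+1$ individuals and more than $d$ alternatives, and let $G$ consist of the $d$ alternatives that individual $d+1$ ranks highest. If deleting that individual and $G$ leaves a $(d-1)$-Euclidean profile, then $\Pi$ is $d$-Euclidean.*

*Proof.* Take a representation of the smaller profile by points $x^b$ ($b\notin G$) and $w^1,\dots,w^d$ in $\mathbb R^{d-1}$. After a perturbation, the $w^i$ are affinely independent. Put $f_i(b)=\|x^b-w^i\|^2$.

Extend each $f_i$ to a real function on all alternatives so that $a>_ia'$ implies $f_i(a)<f_i(a')$. Negative values are allowed. The admissible values $(f_i(g))_{i\le d,\,g\in G}$ form a nonempty open set.

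Next consider the map
$$(y,s)\mapsto\big(\|y-w^i\|^2+s\big)_{i\le d}$$
from $\mathbb R^{d-1}\times\mathbb R$ to $\mathbb R^d$. It is an affine function of $(y,\ s+\|y\|^2)$, and that affine function is invertible because the $w^i$ are affinely independent. So the map is a homeomorphism, and each $g\in G$ has a unique pair $(y^g,s_g)$ with
$$f_i(g)=\|y^g-w^i\|^2+s_g\qquad(i\le d).$$

These pairs range over an open set, so we can choose the extension to make the $d$ points $y^g\in\mathbb R^{d-1}$ affinely independent. Affine interpolation then gives $v\in\mathbb R^{d-1}$ and $\kappa\in\mathbb R$ with
$$s_g=\kappa-2\langle v,y^g\rangle\qquad(g\in G).$$

In $\mathbb R^{d-1}\times\mathbb R$, place each $b\notin G$ at $(x^b,0)$, each $g\in G$ at $(y^g-v,1)$, and each individual $i\le d$ at $(w^i,h_i)$, where
$$h_i=\langle v,w^i\rangle+\tfrac12\big(1+\|v\|^2-\kappa\big).$$
The squared distance from $i$ to $b$ is $f_i(b)+h_i^2$. The squared distance from $i$ to $g$ is
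$$\|y^g-w^i\|^2-2\langle v,y^g\rangle+2\langle v,w^i\rangle+\|v\|^2+1-2h_i+h_i^2=f_i(g)+h_i^2 .$$
Hence the first $d$ rankings are represented.

Individual $d+1$ prefers every alternative at height $1$ to every alternative at height $0$. Perturb the heights of the alternatives so that they strictly decrease along that individual's ranking, by amounts small enough to preserve the first $d$ rankings. Place individual $d+1$ at $(0,R)$. The squared distance to a point $(x,t)$ is $\|x\|^2+t^2-2Rt+R^2$. For large $R$, this individual ranks the alternatives by decreasing height, as required. ∎

**Theorem 2 (all profiles below the threshold).** *Every profile with $I$ individuals and $A\le\binom I2+1$ alternatives is $(I-1)$-Euclidean.*

*Proof.* By adding alternatives, we may assume $A=\binom I2+1$. For $I=1$ there is one alternative and nothing to prove. Since $\binom{d+1}2=\binom d2+d$, Lemma 2 gives the inductive step. ∎

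Starting the induction from Bulteau and Chen's result for three individuals and seven alternatives gives the slightly better bound $A^*(I)\ge\binom I2+5$ for $I\ge3$.

The construction makes no attempt to optimize, and the obstruction of Bogomolnaia and Laslier is exponentially larger. Could a cleverer construction go much further?

### 3.2 How common are $(I-1)$-Euclidean profiles beyond that point?

It could not, even for typical profiles. In an $I$-cosine representation, the $A$ columns of the utility matrix lie on a common centered ellipsoid. This imposes $A$ equations, while the ellipsoid has only $\binom{I+1}2$ parameters.

The difficulty is that the $IA$ utilities are also free, subject only to their order. The following lemma limits what that freedom can achieve. Informally, a random ranking supplies about $H_A$ usable parameters rather than $A$.

**Definition 3.** Let $M(U)$ be a matrix whose entries are real polynomials in $U\in\mathbb R^{I\times A}$. A profile $\Pi$ *solves* $M$ if there are $U^0\in C_\Pi$ and a real vector $z^0\ne0$ such that $M(U^0)z^0=0$ and the map $U\mapsto M(U)z^0$ has surjective derivative at $U^0$.

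**Lemma 3 (counting).** *Let $M$ have $q$ rows, $p+1$ columns and entries of degree at most two. Suppose $c=q-p\ge1$, and put $\lambda=IH_A$. Then*
$$\mathbf P(\Pi\text{ solves }M)\le\left(\frac{140\,\lambda q}{c^2}\right)^{c}.$$

*Proof.* The plan is to perturb $M$ and select, in the closure of each relevant chamber, the solution nearest to a generic point. Some utilities will be tied there. We show that at least $c$ blocks of tied utilities must remain, and that few profiles can give rise to so many.

A *tie pattern* $\tau$ specifies, for each individual, a partition of the alternatives into blocks. Let $m(\tau)$ be the total number of blocks over all individuals. Let $F_\tau$ be the $m(\tau)$-dimensional space of matrices whose row $i$ is constant on each block of individual $i$. Define the weight
$$\omega(\tau)=\prod_{B}(|B|-1)!,$$
where the product is over all $m(\tau)$ blocks. We write $e_{ia}$ for the standard basis of $\mathbb R^{I\times A}$.

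*Step 1: a generic system of equations.* For $T\in\mathbb R^{q\times(p+1)}$ and $V\in\mathbb R^{I\times A}$, put $M_T=M+T$ and
$$\Gamma(U,z,\mu)=U-V-\nabla_U\big(\mu^\top M(U)z\big)\in\mathbb R^{I\times A}.$$
For $0\le j\le p$, let $Z_j=\{z\in\mathbb R^{p+1}:z_j=1\}$. Let $S(\tau,j)$ be the following system in the unknowns $(U,z,\mu)\in F_\tau\times Z_j\times\mathbb R^q$:
$$M_T(U)z=0,\tag{1}$$
$$\big(\mu^\top M_T(U)\big)_l=0\quad\text{for each }l\ne j,\tag{2}$$
$$\sum_{a\in B}\Gamma_{ia}=0\quad\text{for each individual }i\text{ and each block }B\text{ of }i.\tag{3}$$
It has $q+p+m(\tau)$ equations and the same number of unknowns. We claim that for almost every $(T,V)$, the following hold for all $\tau$ and $j$.

* **(a)** On $F_\tau\times Z_j$, the map $(U,z)\mapsto M_T(U)z$ has surjective derivative at every zero.
* **(b)** Every real solution of $S(\tau,j)$ has nonsingular Jacobian.
* **(c)** At every real solution, $\sum_{a\in B'}\Gamma_{ia}\ne0$ whenever $B'$ is a nonempty proper subset of a block of $i$.

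There are finitely many pairs $(\tau,j)$, so we may fix one. All exceptional sets below are semialgebraic, and hence measurable.

Property (a) follows from transversality, since $T\mapsto Tz$ is surjective.

For (b), first consider solutions with $\mu=0$. Equation (3) then makes $U$ the orthogonal projection of $V$ onto $F_\tau$, and (1) says that $M(U)+T$ has dependent columns. As $q\ge p+1$, for each $V$ this happens only for a null set of $T$. So for almost every $(T,V)$ there are no such solutions.

Where $\mu\ne0$, the derivative of the left sides of (1)–(3) with respect to $(T,V)$ is surjective. Indeed, the columns $l\neq j$ of $T$ produce any change in (2). Column $j$ then produces any change in (1) without affecting (2). Finally, $V$ produces any change in (3) without affecting the others. Transversality gives (b).

A nonsingular real solution is an isolated complex solution, so (b) implies that there are finitely many real solutions. The system depends on $V$ only through its projection onto $F_\tau$. To prove (c), fix $T$ and this projection so that (b) holds, and vary the component of $V$ in $F_\tau^\perp$. The solutions do not move. At each of them, the sum in (c) is an affine function of this component. It is nonconstant, because $F_\tau^\perp$ contains $e_{ia}-e_{ib}$ for $a\in B'$ and $b$ in the rest of the block. It therefore vanishes only on a null set, and Fubini's theorem gives (c).

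*Step 2: solutions survive the perturbation.* Suppose $\Pi$ solves $M$, with witnesses $U^0,z^0$. By the implicit function theorem, the image of the open set $C_\Pi$ under $U\mapsto M(U)z^0$ contains a neighborhood of $0$. For all small $T$ it contains $-Tz^0$, so $M_T(U)$ has dependent columns for some $U\in C_\Pi$.

There are finitely many profiles. We may therefore fix one pair $(T,V)$ satisfying (a)–(c), with $T$ small enough for every profile that solves $M$.

*Step 3: assigning a solution to each profile.* Let $\Pi$ solve $M$. The set of $U\in\overline{C_\Pi}$ for which $M_T(U)$ has dependent columns is nonempty and closed. Choose a point $U$ of it nearest to $V$. Choose a nonzero kernel vector $z$ of $M_T(U)$, scaled to lie in some $Z_j$. Let $\tau$ record exactly the ties in the rows of $U$. Each block of individual $i$ is then an interval of the order $>_i$. By (a), $m(\tau)+p\ge q$, that is,
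$$m(\tau)\ge c.\tag{4}$$

The pair $(U,z)$ minimizes $\frac12\|U-V\|^2$ on $\mathbb R^{I\times A}\times Z_j$, subject to (1) and to $U_{ia}-U_{ib}\ge0$ for consecutive alternatives $a>_ib$. The active inequalities are those with $a$ and $b$ in one block, and their gradients form a basis of $F_\tau^\perp$. These gradients vanish on directions tangent to $F_\tau\times Z_j$, while by (a) the gradients of (1) are independent on those directions. So all these gradients together are independent.

The Karush–Kuhn–Tucker conditions now give a vector $\mu$ satisfying (2) and
$$\Gamma(U,z,\mu)=\sum_{\text{active}}\nu_{iab}\,(e_{ia}-e_{ib}),\qquad\nu_{iab}\ge0.$$
In particular (3) holds, so $(U,z,\mu)$ solves $S(\tau,j)$. If a block of $i$ is ranked $b_1>_i\dots>_ib_s$, then $\Gamma_{ib_1}+\dots+\Gamma_{ib_t}=\nu_{ib_tb_{t+1}}\ge 0$ for $t<s$. By (c),
$$\Gamma_{ib_1}+\dots+\Gamma_{ib_t}>0\qquad(1\le t<s).\tag{5}$$
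Assign to $\Pi$ the data $(\tau,j,U,z,\mu)$.

*Step 4: at most $\omega(\tau)$ profiles receive the same data.* The matrix $U$ determines how each individual orders alternatives in different blocks. Within a block, the order must satisfy (5), and $\Gamma$ is determined by the data.

Among the cyclic rotations of an ordering of a block, at most one satisfies (5). This is the easy half of the cycle lemma (Spitzer 1956): if both $XY$ and $YX$ satisfied it, for nonempty lists $X,Y$, then the sums over $X$ and over $Y$ would both be positive, contradicting (3). So a block $B$ has at most $(|B|-1)!$ possible orders.

*Step 5: counting.* Write $m=m(\tau)$. In the groups $(U,z,\mu)$, equations (1), (2) and (3) have degrees at most $(2,1,0)$, $(2,0,1)$ and $(1,1,1)$. By (b) and the Bézout bound, the number of real solutions of $S(\tau,j)$ is at most the coefficient of $\alpha^m\beta^p\gamma^q$ in
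$$(2\alpha+\beta)^q(2\alpha+\gamma)^p(\alpha+\beta+\gamma)^m.$$
All coefficients are nonnegative. Setting $\beta=\gamma=1$ and $\alpha=m/(4q)$, and using $p<q$, bounds this one by
$$\alpha^{-m}(1+2\alpha)^{2q}(\alpha+2)^m\le e^m\left(1+\frac{8q}m\right)^m.\tag{6}$$

The weight $\omega(\tau)$ counts the $I$-tuples of permutations whose cycles are the blocks of $\tau$. The generating function for permutations by number of cycles therefore gives, for $x>0$,
$$\frac1{(A!)^I}\sum_\tau\omega(\tau)x^{m(\tau)}=\prod_{k=1}^A\left(1+\frac{x-1}k\right)^I\le e^{\lambda x}.$$
Taking $x=m/\lambda$ yields
$$\frac1{(A!)^I}\sum_{\tau:\,m(\tau)=m}\omega(\tau)\le\left(\frac{e\lambda}m\right)^m.\tag{7}$$

There are $p+1\le q$ choices of $j$. Combining (4), Step 4, (6) and (7),
$$\mathbf P(\Pi\text{ solves }M)\le q\sum_{m\ge c}\left(\frac{e^2\lambda(m+8q)}{m^2}\right)^m\le q\sum_{m\ge c}\theta^m,\qquad\theta=\frac{70\lambda q}{c^2}.$$
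The second inequality holds because $(m+8q)/m^2$ decreases with $m$, $c\le q$, and $9e^2<70$.

If $2\theta\ge1$, the lemma is trivial. Otherwise the last bound is at most $2q\theta^c$, and $2q<c^2/70\le2^c$. The probability is then at most $(2\theta)^c$. ∎

We now apply the lemma to the ellipsoid equations.

**Theorem 3 (few profiles above the threshold).** *Let $p=\binom{I+1}2$ and $A>p$. Then*
$$\mathbf P(\dim\Pi\le I-1)\le\mathbf P(\Pi\text{ is }I\text{-cosine})\le\left(\frac{140\,IAH_A}{(A-p)^2}\right)^{A-p}.$$

*Proof.* The first inequality is Lemma 1. For the second, let $M(U)$ be the $A\times(p+1)$ matrix whose row $a$ consists of $1$ and the products $U_{ia}U_{i'a}$ for $i\le i'$.

Take an $I$-cosine representation of $\Pi$. Perturb the $w^i$ so that the $I\times I$ matrix $W$ with rows $w^i$ is invertible. The matrix $U^0\in C_\Pi$ with columns $u^a=Wx^a$ satisfies
$$Q(u^a)-1=0\quad\text{for all }a,\qquad\text{where }Q(u)=\|W^{-1}u\|^2.$$
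These equations say $M(U^0)z^0=0$, where $z^0$ lists $-1$ and the coefficients of $Q$.

Equation $a$ involves only column $a$. Its gradient is nonzero, because $Q$ is positive definite and $u^a\ne0$. The derivative is therefore surjective, so $\Pi$ solves $M$. Apply Lemma 3 with $q=A$. ∎

Together, Theorems 2 and 3 give the main result.

**Theorem 4 (sharp threshold).** *If $A\le\binom I2+1$, no profile has dimension $I$. If $I$ is sufficiently large and $A\ge I^2/2+20I^{3/2}\sqrt{\ln I}$, then*
$$\mathbf P(\dim\Pi=I)\ge1-2^{-\left(A-\binom{I+1}2\right)}.$$
*In particular, $A^*(I)=I^2/2+O(I^{3/2}\sqrt{\log I})$.*

*Proof.* The first statement is Theorem 2. The base of the power in Theorem 3 equals
$$140\,I\cdot\frac{H_A}A\cdot\left(\frac A{A-p}\right)^2,$$
which decreases with $A$ for $A>p$. At the least allowed value of $A$ we have $A\sim I^2/2$, $H_A\sim2\ln I$ and $(A-p)^2\sim400I^3\ln I$. The base there tends to $140/400<\frac12$. Finally, $\dim\Pi\le I$ by Theorem 1. ∎

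What do these bounds give for a hundred individuals? The earlier results guaranteed a representation in $99$ dimensions for $101$ alternatives, and gave a counterexample with $2^{100}$. Theorem 2 guarantees one for $4{,}951$ alternatives. With $200{,}000$ alternatives, the base in Theorem 3 is below $0.95$, so the proportion of representable profiles is below $10^{-4000}$.

Past the threshold, a few corrections will not repair a typical profile.

**Corollary 1.** *Fix $\varepsilon>0$ and let $A\ge(\frac12+\varepsilon)I^2$. With probability tending to $1$ as $I\to\infty$, making $\Pi$ $(I-1)$-Euclidean takes more than $\frac14\big(A-\binom{I+1}2\big)$ adjacent swaps in total.*

*Proof.* At most $(IA)^s$ profiles lie within $s$ swaps of a given one. The failure probability is therefore at most $\big((IA)^{1/4}b\big)^{A-p}$, where $b=O_\varepsilon(IH_A/A)$ is the base in Theorem 3. Since $I\le\sqrt{2A}$, we have $(IA)^{1/4}b=O_\varepsilon(A^{-1/8}H_A)\to0$. ∎

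Below the threshold, one dimension can always be saved. Can a typical profile save many more?

### 3.3 How many dimensions does a typical profile need?

A low-dimensional representation gives a utility matrix of low rank. This is another overdetermined system, so Lemma 3 applies again. Throughout this section, $n=\min\{I,A\}$ and $N=\max\{I,A\}$.

**Theorem 5 (proportion of representable profiles).** *For $1\le r<n$,*
$$\mathbf P(\dim\Pi<r)\le\mathbf P(\Pi\text{ is }r\text{-linear})\le\left(\frac{140\,IH_A\,N}{(n-r)(N-r)^2}\right)^{(I-r)(A-r)}.$$

*Proof.* The first inequality is Lemma 1. Take an $r$-linear representation, and perturb it so that the first $r$ of the $w^i$ are linearly independent, and likewise the first $r$ of the $x^a$. The resulting matrix $U^0\in C_\Pi$ has rank $r$, and its leading $r\times r$ block is invertible.

Put $k=n-r$. View each utility matrix as an $n\times N$ matrix, transposing if necessary. Write $Y_1$ for its first $r$ rows and $Y_2$ for its last $k$ rows. Consider the $kN$ equations
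$$z_0Y_2-LY_1=0,\qquad z_0\in\mathbb R,\quad L\in\mathbb R^{k\times r}.$$
They have the form $M(U)z=0$ with $z=(z_0,L)$, where $M$ has $kr+1$ columns and entries linear in $U$.

At $U^0$, the rows of $Y_1$ span the row space, so there is a solution with $z_0=1$. The derivative with respect to $Y_2$ is then the identity, so $\Pi$ solves $M$. Apply Lemma 3 with $q=kN$, $p=kr$ and $c=k(N-r)=(I-r)(A-r)$. ∎

**Corollary 2 (typical dimension).** *For sufficiently large $n$, each of the following holds with probability at least $1-2^{-n}$.*

1. *For every $N\ge n$, $\ \dim\Pi\ge n-\lceil7(n^2H_n)^{1/3}\rceil$.*
2. *If $N\ge2n$, then $\dim\Pi\ge n-\lceil1120\,IH_A/N\rceil\ge n-\lceil1120H_n\rceil$.*
3. *If $1200\,I\ln I\le A\le\binom I2+1$, then $\dim\Pi=I-1$.*

*Proof.* With $r=n-k$, the base in Theorem 5 is
$$\frac{140}k\cdot\frac{IH_A}N\cdot\left(\frac N{N-r}\right)^2.$$
We always have $IH_A/N\le H_n$. This is an equality if $I\ge A$, and follows from $H_A/A\le H_I/I$ otherwise.

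For part 1, use $N/(N-r)\le n/k$ and take $k=\lceil7(n^2H_n)^{1/3}\rceil$. The base is at most $140/343<\frac12$, and the exponent is at least $k^2\ge n$.

For part 2, use $N/(N-r)\le2$ and take $k=\lceil1120\,IH_A/N\rceil$. The base is at most $\frac12$, and the exponent is at least $N-r\ge n$. In both parts, $k<n$ when $n$ is large.

For part 3, $A\ge1200\,I\ln I$ implies $1120\,IH_A/A\le1$ when $I$ is large. Part 2 then gives $\dim\Pi\ge I-1$, and Theorem 2 gives the reverse inequality. ∎

Theorem 5 is easy to evaluate at any scale. Thorburn et al. mention platforms with about $10^9$ users and $10^{11}$ items. For these values the base is about $37.0/k$, which is below $0.98$ at $k=38$. Almost every such profile therefore has dimension between $10^9-38$ and $10^9-1$.

## 4 Conclusions

The number of alternatives needed to force $I$ individuals into $I$ dimensions is asymptotic to $I^2/2$. Slightly below this number, every profile fits in $I-1$ dimensions, and slightly above it almost none does. More generally, whenever $I$ and $A$ are both large, the typical dimension is asymptotic to the worst-case dimension.

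### 4.1 Implications

**Spatial models.** Under the impartial culture, the worst-case bounds of Bogomolnaia and Laslier describe nearly all profiles. An exact representation in substantially fewer than $\min\{I,A\}$ dimensions therefore depends on structure in the preferences. Real preferences are often highly correlated, and our probability bounds make no claim about such distributions.

**Cosine and inner-product ranking.** Changing the similarity score to either of these does not avoid the problem. Theorem 5 covers both, and so also the orderings produced by applying softmax to inner products. By Lemma 1 and Theorems 2 and 3, the cosine model in $\mathbb R^I$ has the same threshold of $I^2/2$ alternatives. Unnormalized inner products in $\mathbb R^I$ represent every profile, since each individual can be given one coordinate. The threshold thus marks the point at which normalizing the item vectors starts to exclude profiles.

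### 4.2 Future Work

We have not determined $A^*(I)$ exactly. The remaining window has width $O(I^{3/2}\sqrt{\log I})$, and for four individuals we know only that $11\le A^*(4)\le16$. Lemma 3 counts complex critical points and does not restrict the quadratic form to be positive definite. Addressing either point might narrow the window.

We have also not shown that the deficits in parts 1 and 2 of Corollary 2 are of the right order. Finally, it would be useful to have a version of Lemma 3 for correlated rankings, such as those of the Mallows model, where the effective number of parameters per individual should be larger than $H_A$.
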